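# The Cost of Monotonicity in Higher-Order B-Spline Smoothing

Claude

*Autonomous unpublished manuscript*

A monotone regression spline is commonly expected to be as accurate as an unconstrained one when the underlying curve is monotone. We determine how far this holds in the uniform norm for splines with $k$ equal knot intervals. Over increasing curves with values in $[0,1]$ that lie within $\varepsilon$ of a monotone spline, the worst uniform error of the monotone $L_q$ fit $(1\le q<\infty)$ has exact order $\varepsilon\min(k,\ell)^{1/q}$. Here $\ell$ equals 1 for quadratic splines, $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for cubic splines, and $\log(1/\varepsilon)$ for all higher degrees. The lower bound applies to every monotone spline that is nearly best in $L_q$. In least absolute deviation regression with a regular design and iid errors, the same factor with $q=2$ multiplies the unconstrained rate, in the worst case over increasing curves whose approximation error is at most a large constant times that rate. The unfavorable curves vary with $k$ and are not uniformly smooth. With one extra knot, noise-free fits of degree three or more can lose a power of $k$ even for uniformly smooth curves.

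KEY WORDS: B-spline; Gaussian quadrature; Least absolute deviation; Lower bound; Monotone smoothing; Uniform convergence.

## 1. INTRODUCTION

Regression splines are fitted by minimizing an average loss, but they are often judged by their largest error. Without constraints the two criteria agree well. The uniform error of a least squares spline is within a constant of the best possible, as shown by Douglas, Dupont, and Wahlbin (1975) for quasi-uniform knots and by Shadrin (2001) for arbitrary knots. This fact underlies the local asymptotic theory of Huang (2003). In this article we ask what remains of it when the spline must be monotone.

He and Shi (1998) fitted monotone quadratic splines by least absolute deviations and proved that the constraint preserves the uniform rate of convergence. They assumed a positive derivative, so that the constrained and unconstrained fits eventually coincide, and conjectured that this assumption can be dropped. They also pointed out that in higher degrees monotonicity is no longer described by linear constraints at the knots. The I splines of Ramsay (1988) keep the constraints linear, but such coefficient constraints can reduce approximation power (de Boor and Daniel 1974). The class of all monotone splines approximates smooth monotone functions at the full order (DeVore 1977), and fitting over it is now practical (Meyer 2008; Papp and Alizadeh 2014). It is thus natural to hope that monotonicity is free of cost in every degree.

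The uniform results that we know of do not decide this. For the full cubic class, Wang, Fan, Li, and Liu (2023) again reduced the problem to the unconstrained one by assuming a positive derivative. The closest work with active constraints is that of Shen and Wang (2011) and Lebair and Shen (2015), who proved that certain constrained least squares splines are Lipschitz functions of the data in the maximum norm, uniformly in the number of knots. Their constraint sets are polyhedral, whereas the monotone splines of degree three or more form a curved cone.

We show that the hope fails from degree three on, even for equally spaced knots, and we find the exact size of the failure. There are strictly increasing curves for which no monotone spline is nearly best both on average and uniformly, so changing the fitting algorithm does not help. The matching upper bound holds for every bounded continuous target, and it separates cubic splines from all higher degrees.

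Section 2 gives the two bounds. Section 3 derives the exact worst-case rate of the estimate of He and Shi in every degree $p\ge2$. Section 4 gives an example with unequal knots. Proofs are in the Appendix.

## 2. MONOTONE SPLINES AND UNIFORM ERROR

Let $\mathcal S$ be the space of $C^{p-1}$ splines of degree $p\ge2$ on $[0,1]$ with knots $j/k$, and let $\mathcal M$ be the cone of its nondecreasing members. Fix a density $w$ with $0<c_1\le w\le c_2$ and a number $1\le q<\infty$. Write $\|v\|_q^q=\int|v|^qw$, let $\|v\|_\infty$ be the uniform norm, and put

$$E_q(g)=\min_{s\in\mathcal M}\|s-g\|_q,\qquad E_\infty(g)=\min_{s\in\mathcal M}\|s-g\|_\infty .$$

A spline attaining $E_q(g)$ is called a *monotone $L_q$ fit* to $g$. For $R\ge16$, define

$$\ell(R)=\begin{cases}1,&p=2,\\ \log R/\log\log R,&p=3,\\ \log R,&p\ge4.\end{cases}$$

The letters $c$ and $C$ denote positive constants that may change from line to line. In this section they depend only on $p,q,c_1,c_2$.

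**Theorem 1.** Let $p\ge3$, $k\ge1$, $0<\varepsilon\le1/16$, and $a\ge1$. There is a polynomial $g$ with $0\le g\le1$ and $g'>0$ on $[0,1]$, and with $E_\infty(g)\le\varepsilon$, such that every $s\in\mathcal M$ satisfying

$$\|s-g\|_q\le a\{E_q(g)+\varepsilon k^{-1/q}\}\tag{1}$$

also satisfies

$$\|s-g\|_\infty\ge c\,a^{-1}\varepsilon\min\{k,\ell(1/\varepsilon)\}^{1/q}.$$

**Theorem 2.** Let $p\ge2$, $k\ge1$, and $0<\varepsilon\le1/16$. If $g$ is continuous, $\|g\|_\infty\le1$, and $E_\infty(g)\le\varepsilon$, then every monotone $L_q$ fit $s$ to $g$ satisfies

$$\|s-g\|_\infty\le C\varepsilon\min\{k,\ell(1/\varepsilon)\}^{1/q}.$$

*Remark 1.* The bounds match when $a=1$. For $p=2$, the order $\varepsilon$ is attained by a smoothed step, as in the last paragraph of the proof of Theorem 1. For $p\ge3$, letting $\varepsilon\to0$ shows that the worst ratio of the uniform error of the fit to $E_\infty(g)$ has order $k^{1/q}$. This is the largest order that the equivalence of norms on $\mathcal S$ allows.

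The idea behind Theorem 1 is as follows. Derivatives of splines are integrated exactly by a positive quadrature rule with one node for every two knot intervals. This is the half-point rule of Hughes, Reali, and Sangalli (2010); see Micchelli and Pinkus (1977) for Gaussian rules for splines and their relation to one-sided approximation. Suppose that $s_0\in\mathcal M$ has zero derivative at the nodes. Any $s\in\mathcal M$ that is close to $s_0$ near two points then has nearly zero derivative at all nodes between them, however far apart the points are.

A suitable local perturbation of $s_0$ of size $t$ violates monotonicity by only $t^2$. A monotone spline can follow it only by accepting an error of order $t^2$ over a long stretch, and an average loss prefers a single local error of order $t$. The length of the stretch is limited because $s_0$ must grow exponentially along it. For cubic splines the nodes have to be displaced slightly and the growth is faster, which produces the iterated logarithm.

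## 3. ASYMPTOTIC RESULTS

Consider the model $y_i=g(x_i)+u_i$, $i=1,\dots,n$. Let $\tilde g_n$ and $\hat g_n$ be any minimizers of $\sum_i|y_i-s(x_i)|$ over $\mathcal S$ and $\mathcal M$, respectively. We use two conditions, both implied by those of He and Shi (1998).

**C1.** The design is nonrandom, and $\int_0^{x_i}w=i/n+O(1/n)$ uniformly in $i$.

**C2.** The $u_i$ are iid with median 0. Their density $f$ is bounded, has a bounded derivative, and satisfies $f(0)>0$.

Fix $m\ge2$ and take $k$ of exact order $(n/\log n)^{1/(2m+1)}$. Put $r_n=(\log n/n)^{m/(2m+1)}$. Let $\mathcal G_n(A)$ be the class of continuous nondecreasing $g:[0,1]\to[0,1]$ with $E_\infty(g)\le Ar_n$. These are the curves whose approximation error is at most of the order of the stochastic error. Constants may now depend on the model as well.

**Theorem 3.** Assume C1 and C2, and let $p\ge2$.

(a) For every $A>0$ there is a constant $C$ such that, for all large $n$ and each $g\in\mathcal G_n(A)$, with probability at least $1-n^{-2}$,

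$$\|\tilde g_n-g\|_\infty\le Cr_n\qquad\text{and}\qquad\|\hat g_n-g\|_\infty\le Cr_n\,\ell(n)^{1/2}.$$

(b) Let $p\ge3$, and let $A$ be a sufficiently large constant. For all large $n$ there is a polynomial $g\in\mathcal G_n(A)$ with $g'>0$ such that, with probability at least $1-n^{-2}$,

$$\|\hat g_n-g\|_\infty\ge c\,r_n\,\ell(n)^{1/2}.$$

Thus a correct constraint slows the worst-case rate by the exact factor $(\log n/\log\log n)^{1/2}$ for cubic splines, and by $(\log n)^{1/2}$ for higher degrees.

*Remark 2.* If $m\le p+1$, every nondecreasing $g:[0,1]\to[0,1]$ with a bounded $m$th derivative belongs to $\mathcal G_n(A)$ for some fixed $A$ (DeVore 1977). With $p=m=2$, part (a) therefore gives the almost sure uniform rate of He and Shi without their assumption that $g'>0$. The curves in part (b) depend on $n$ and are not uniformly smooth, so part (b) makes no claim about a fixed smooth curve.

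*Remark 3.* Let $p\ge3$ and $a_n\ge1$. Suppose that some estimate $\bar g_n\in\mathcal M$ satisfies, for each increasing polynomial $g:[0,1]\to[0,1]$ and with positive probability, both

$$\|\bar g_n-g\|_2\le a_n\{E_2(g)+r_n\}\quad\text{and}\quad\|\bar g_n-g\|_\infty\le b_n\{E_\infty(g)+r_n\}.$$

Theorem 1 with $\varepsilon=k^{1/2}r_n$ gives $a_nb_n\ge c\,\ell(n)^{1/2}$ for large $n$. Hence no estimate with values in $\mathcal M$ obeys both inequalities with bounded constants. This obstruction does not apply to methods that leave the spline space, such as rearrangement (Chernozhukov, Fernández-Val, and Galichon 2009).

## 4. AN EXAMPLE WITH UNEQUAL KNOTS

With equal spacing the loss is at most logarithmic in $1/\varepsilon$. One additional knot can make it polynomial, even for uniformly smooth curves.

**Theorem 4.** Let $p\ge3$, let $m$ be an integer with $4\le m\le p+1$, and put

$$\gamma=\frac{(m-3)(p-1)}{2(pq+1)}.$$

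For all large $k$ there are a point $\eta\in(0,1/k)$ and a nondecreasing $g\in C^\infty[0,1]$, with derivatives of orders $0,\dots,m$ bounded independently of $k$, for which the following holds. When $\eta$ is added to the knots, $E_\infty(g)\le Ck^{-m}$, but every monotone $L_q$ fit $s$ has $\|s-g\|_\infty\ge ck^{-m+\gamma}$.

For cubic splines, the expected order $k^{-4}$ deteriorates at least to $k^{-15/4}$ under $L_1$ loss and to $k^{-27/7}$ under $L_2$ loss. We do not know whether other knot placements are worse.

## APPENDIX: PROOFS

Until Lemma A.4, we rescale the domain so that it has length $k$ and integer knots, and we take norms on the rescaled domain. A *cell* is an interval between consecutive integers. Let $B_j$ be the B spline of degree $p-1$ supported on $[j,j+p]$. The $B_j$ sum to 1, and each has integral 1.

On a cell, all norms of a polynomial of degree at most $p$ are equivalent, and they bound its derivatives and B-spline coefficients. We use this without further mention. For an integer $z$, let $v^*(z)$ be the maximum of $|v|$ over points of the domain within $2p$ of $z$.

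Given integers $z_1<z_2$, the *truncation* of a spline $v$ of degree $p-1$ retains the terms of its B-spline expansion that are nonzero on $(z_1,z_2)$. It equals $v$ on $[z_1,z_2]$ and vanishes outside $[z_1-p,z_2+p]$. On the two remaining intervals it is bounded by $Cv^*(z_1)$ and $Cv^*(z_2)$, respectively.

Write $R_N$ for a bound of the form $N^{CN}$ if $p=3$, and $e^{CN}$ if $p\ge4$.

**Lemma A.1.** Let $p\ge3$. For every large integer $N$ there are nodes $\tau_i=\tau_0+2i$ $(i\in\mathbb Z)$, with $0\le\tau_0<1$, and splines $G,H$ of degree $p-1$ on $\mathbb R$ with the following properties. Neither $H$ nor the positive constants depend on $N$.

(i) $|2\sum_iB_j(\tau_i)-1|\le C/N$ for all $j$.

(ii) $G\ge0$, $G(\tau_i)=0$ for all $i$, and $G\le R_N$ on $[-3N,3N]$.

(iii) $H$ has compact support and integral 0. The integral of $G$ over a fixed interval to the right of this support is at least $c$.

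(iv) For $1/N\le t\le t_0$, the spline $G_t=G+tH$ satisfies

$$G_t\ge-Ct^2,\qquad G_t(\tau_0)\ge-2t^2/N,\qquad G_t(\tau_0+c_3t)\le-c_4t^2.$$

*Proof.* The function $\chi(x)=\sum_iB_0(x+2i)$ is Lipschitz, is symmetric about $p/2$, and satisfies $\chi(x)+\chi(x+1)=1$. Hence

$$\chi=1/2\quad\text{on }(p-1)/2+\mathbb Z.\tag{A.1}$$

*The case $p=3$.* Take $\tau_0=\theta=N^{-2}$, so that (i) follows from (A.1). Let $\lambda=(1-\theta)(2-\theta)/\{\theta(1+\theta)\}$. Define $G(x)=(x-\theta)^2$ on $[0,1]$ and

$$G(x)=(1-\theta)^2(2-x)^2+2(1-\theta)(2-\theta)(2-x)(x-1)+\lambda\theta^2(x-1)^2$$

on $[1,2]$, and extend by $G(x+2)=\lambda G(x)$. The values match at 1 and 2, and so do the derivatives, which equal $2(1-\theta)$ and $-2\lambda\theta$. Since $1\le\lambda\le2N^2$, (ii) holds.

Let $H=B_{-2}-B_{-1}$, which gives (iii). This function is odd and supported on $[-2,2]$. It equals $-2x+3x^2/2$ on $[0,1]$ and $-(2-x)^2/2$ on $[1,2]$. Thus $G_t\ge0$ outside $[0,1]$ for $t\le1$, while on $[0,1]$,

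$$G_t(x)=(x-\theta-t)^2-t^2-2t\theta+3tx^2/2.$$

This gives (iv) with $c_3=1$, $c_4=1/2$, and $t_0=1/12$.

*The case $p\ge4$.* Take $\tau_0\in\{0,1/2\}$ congruent to $(p-1)/2$ modulo 1. Then the left side of (i) is zero.

We first compare adjacent polynomial pieces. Suppose that a spline of degree $p-1$ has a double zero at the first node $\tau$ strictly to the right of an integer $z$. On $[z,\tau]$ it equals its piece from $[z-1,z]$ plus $\alpha(x-z)^{p-1}+\beta(x-z-1)_+^{p-1}$. If $\tau\le z+1$, the value at $\tau$ determines $\alpha$. Otherwise, the value and derivative give a nonsingular system for $(\alpha,\beta)$. In either case, the norm of the piece on $[z,z+1]$ is at most $C$ times that on $[z-1,z]$. By reflection, a spline with double zeros at all nodes has comparable norms on adjacent cells.

The splines of degree $p-1$ on $[\tau_{-\nu},\tau_\nu]$ form a weak Chebyshev space whose dimension lies between $4\nu+4$ and $4\nu+p$. In such a space, for any set of interior points fewer in number than the dimension, some nonzero element is alternately nonnegative and nonpositive on the resulting subintervals (Jones and Karlovitz 1970). Choose two points near each of the $2\nu+1$ nodes, normalize the element, and let each pair tend to its node. A limit is nonzero and nonnegative, and by Rolle's theorem it has a double zero at each node.

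Normalize this limit on $[0,1]$ and let $\nu\to\infty$ along a subsequence. By the comparison of adjacent pieces, we obtain a spline $G\ge0$ on $\mathbb R$ that vanishes at all nodes, vanishes identically on no cell, and satisfies $G(x)\le e^{C(1+|x|)}$.

A spline that vanishes on no interval has fewer zeros, counted with multiplicity, than the dimension of its space (Schumaker 1981, thm. 4.53). On $[\tau_{-\nu},\tau_\nu]$ the nodes account for $4\nu+2$ of at most $4\nu+p-1$ zeros. Hence $G$ has only finitely many other zeros on $\mathbb R$, and $G''(\tau_i)>0$ for all but finitely many $i$.

A dimension count gives a nonzero combination $H$ of $p+2$ consecutive B splines that vanishes at all nodes. By (A.1), $\int H=2\sum_iH(\tau_i)=0$. Its derivative cannot vanish at every node, by the comparison of adjacent pieces. After an even shift and a scaling, $H'(\tau_0)=-1$.

Finally, shift $G$ by a large even integer, so that on the support of $H$ it vanishes only at nodes, with $G''>0$ there. Then $H^2\le CG$, and so $G_t\ge-Ct^2$. Also $G_t(\tau_0+y)=-ty+O(y^2)$, which gives the rest of (iv) for small $c_3$. ∎

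**Lemma A.2.** Let $p\ge3$, let $N$ be large, and let $k\ge6N$ and $1/N\le t\le t_0$, with $t_0$ sufficiently small. On $[-3N,k-3N]$ there are $s_0\in\mathcal M$ and a polynomial $g$ with $g'>0$, both of oscillation at most $R_N$, such that

$$E_\infty(g)\le C_3t^2,\qquad\|g-s_0\|_q\le Ct,\tag{A.2}$$

and such that, for every $s\in\mathcal M$,

$$\frac1N\int_{-2N}^{2N}|s-s_0|\le c_5t^2\quad\Longrightarrow\quad\|s-g\|_\infty\ge ct.\tag{A.3}$$

Here $C_3\ge1$ and $c_5>0$ are constants.

*Proof.* In the expansion of $G$, keep the coefficients with $|j|\le2N$, take absolute values of those with $2N<|j|\le2N+p$, and delete the others. No cell involves both a kept and a deleted coefficient, so the resulting spline is nonnegative. It agrees with $G$ on $[-2N+p,2N]$. Let $s_0$ be an antiderivative of it, and set $s_t(x)=s_0(x)+t\int_{-\infty}^xH$.

The derivative of $s_t$ is at least $-Ct^2$ on the support of $H$ and is nonnegative elsewhere. Adding $Ct^2$ times the integrals of a fixed number of B splines makes $s_t$ monotone. Hence $E_\infty(s_t)\le Ct^2$.

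The running maximum of $s_t$ exceeds $s_t$ by at most $Ct^2$. By (iii), it equals $s_0$ outside a fixed interval. Approximate it within $t^2/k$ by a Bernstein polynomial plus a small increasing linear function, and call the result $g$. Then $g'>0$, $\|g-s_t\|_\infty\le Ct^2$, and (A.2) holds.

To prove (A.3), put $v=s-s_0$. By averaging, there are integers $z_1\in[-N,-N/2]$ and $z_2\in[N/2,N]$ with $v^*(z_1)+v^*(z_2)\le Cc_5t^2$. Applying (i) to the truncation of $v'$ gives

$$2\sum_{z_1\le\tau_i\le z_2}v'(\tau_i)\le v(z_2)-v(z_1)+C\{v^*(z_1)+v^*(z_2)\}+\frac CN\int_{-2N}^{2N}|v|\le Cc_5t^2.$$

Each summand equals $s'(\tau_i)\ge0$, so $s'(\tau_0)\le Cc_5t^2$. For small $c_5$ and large $N$, (iv) now yields

$$(s-s_t)'(\tau_0)\le c_4t^2/2,\qquad(s-s_t)'(\tau_0+c_3t)\ge c_4t^2.$$

Therefore $(s-s_t)''\ge ct$ somewhere, and $\|s-s_t\|_\infty\ge ct$. Since $\|g-s_t\|_\infty\le Ct^2$, (A.3) follows for small $t_0$. ∎

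### Proof of Theorem 1

Take $N=\lfloor c_0\min\{k,\ell(1/\varepsilon)\}\rfloor$ and $t=C_4aN^{-1/q}$, with $c_0$ small and $C_4$ large. Suppose first that $N$ is large enough for Lemma A.2 and that $t\le t_0$. Multiply the function of that lemma by $\varepsilon/(C_3t^2)$. Its oscillation becomes at most $\varepsilon N^2R_N\le1$, so after adding a constant it takes values in $[0,1]$.

In the units of the lemma, (1) and (A.2) give $\|s-s_0\|_q\le Cat$. By Hölder's inequality, the average in (A.3) is at most $CatN^{-1/q}=Ct^2/C_4\le c_5t^2$. In the original units, then, $\|s-g\|_\infty\ge c\varepsilon/t$, as required.

In the remaining cases, $a^{-1}\min\{k,\ell(1/\varepsilon)\}^{1/q}$ is bounded by a constant. Take a polynomial $g$ with $g'>0$ and values in $[0,\varepsilon]$ that rises by $\varepsilon/2$ over a sufficiently small part of a cell. A spline within $\varepsilon/8$ of $g$ has slope at most $C\varepsilon$ and cannot follow this rise. Thus every $s\in\mathcal M$ has error at least $\varepsilon/8$. ∎

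The next lemma is a local version of Theorem 2.

**Lemma A.3.** Let $p\ge2$, and let $s_0\in\mathcal M$ have oscillation at most $R$ on $[0,k]$, where $R\ge16$. If $F$ is continuous and $\|F-s_0\|_\infty\le1$, then every monotone $L_q$ fit $s$ to $F$ satisfies

$$\int_I|s-s_0|^q\le C\{|I|+\ell(R)\}\quad\text{for every interval }I\subset[0,k].$$

*Proof.* Rescale $w$ so that $w\le1$. Put $d=s_0-s$ and $M=\|d\|_\infty$. For large constants $C_5$ and $J$, the latter an integer, define

$$K=\lceil C_5\ell(R+M)\rceil,\qquad L=JK,\qquad\mathcal E=\max_{|I|\le L}\int_I(1+|d|)^q,\qquad P=\mathcal E^{1-1/q}.$$

We show that $\mathcal E\le CL$. Comparing $s$ with $s_0$ gives

$$\int_0^k|d|^q\le Ck,\tag{A.4}$$

so we may assume that $k>L$. Until $C_5$ and $J$ are fixed in Step 5, the other constants do not depend on them.

*Step 1: The multiplier.* The optimality condition provides $\psi=w|s-F|^{q-1}\operatorname{sgn}(s-F)$ with $\int\psi(v-s)\ge0$ for all $v\in\mathcal M$. When $q=1$, the sign on $\{s=F\}$ is a suitable measurable selection from $[-1,1]$. We have

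$$|\psi|\le(1+|d|)^{q-1},\qquad-\psi d\ge c(1+|d|)^q-C,\tag{A.5}$$

and $\psi d<0$ wherever $|d|>1$.

Let $\Lambda(x)=\int_x^k\psi$. Since $\mathcal M$ is a cone containing the constants, $\Lambda(0)=\Lambda(k)=0$ and $\int\Lambda s'=0$. Moreover, $v\mapsto\int\Lambda v$ is a positive functional on the splines of degree $p-1$. By the Hahn–Banach theorem, it is represented by a positive measure $\mu$ on $[0,k]$, which must be supported on the zeros of $s'$.

Integrating a sum of neighboring B splines shows that $\mu([z-p,z+p])\le C\Lambda^*(z)$. Applying the representation to a truncation then gives, for every spline $v$ of degree $p-1$ and integers $z_1<z_2$,

$$\left|\int_{z_1}^{z_2}\Lambda v-\int_{[z_1,z_2]}v\,d\mu\right|\le C\sum_{z\in\{z_1,z_2\}\setminus\{0,k\}}\Lambda^*(z)v^*(z).\tag{A.6}$$

By Hölder's inequality,

$$|\Lambda(x)-\Lambda(y)|\le|x-y|^{1/q}P\qquad\text{if }|x-y|\le L.\tag{A.7}$$

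Call an integer $z$ *slack* if $\Lambda(z)\le K^{1/q}P$. Both 0 and $k$ are slack. Let $\delta(x)$ be the distance from $x$ to the slack integers. At a nonslack integer $z$,

$$|\Lambda(x)/\Lambda(z)-1|\le(|x-z|/K)^{1/q}\qquad\text{if }|x-z|\le K.\tag{A.8}$$

*Step 2: The fit is nearly flat far from slack integers.* We claim that, for large $K$ and $\delta(x)\ge K$,

$$s'(x)\le\begin{cases}0,&p=2,\\ C\|s'\|_\infty K^{-c\delta(x)},&p=3,\\ C\|s'\|_\infty e^{-c\delta(x)},&p\ge4.\end{cases}\tag{A.9}$$

Let $p=2$. The hat function centered at a nonslack $z$ has positive $\mu$-integral by (A.8). Thus $s'$ has a zero in $(z-1,z+1)$. Being nonnegative and piecewise linear, it vanishes at $z$.

Let $p\ge4$. Fix a large integer $W$, take an integer $z$ with $\delta(z)\ge W+2p$, and put $S(i)=s(z+i)-s(z-i)$. For large $K$, (A.6) with $v=s'$ and (A.8) give

$$S(i-2p)\le S(i)\le C\{S(i+2p)-S(i-2p)\},\qquad2p\le i\le W,$$

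with $C$ independent of $W$. Hence $S(1)\le Ce^{-cW}S(W+2p)$. For a suitable fixed $W$, the maximum of $s'$ within distance 1 of $z$ is therefore at most half its maximum within distance $W+2p$. Iteration proves the claim.

Let $p=3$. Write $\bar B_i$ for the B spline with middle cell $[i,i+1]$, write $b_i$ for its coefficient in $s'$, and put $\beta_i=\int\bar B_i\,d\mu$. On a closed cell containing a zero $\tau\in(0,k)$, the function $s'$ has the form $\alpha(x-\tau)^2$ with $\alpha\ge0$. If that cell lies in the support of $\bar B_i$, Marsden's identity gives

$$b_i=\alpha(i-\tau)(i+1-\tau).\tag{A.10}$$

Suppose that $b_i>0$ and $\delta(i)\ge4$. By (A.10), $s'$ has no zero in $[i,i+1]$ and at most one in each adjacent cell. Denote these zeros by $i-1+y^-$ and $i+1+y^+$, taking $y^-=0$ or $y^+=1$ when the zero is absent. Their $\mu$-masses are at most $2\beta_{i-1}$ and $2\beta_{i+1}$, because a quadratic B spline is at least $1/2$ on its middle cell. Thus

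$$\beta_i\le\beta_{i-1}(y^-)^2+\beta_{i+1}(1-y^+)^2.$$

Since $\beta_j=\int\Lambda\bar B_j$, (A.8) implies

$$(y^-)^2+(1-y^+)^2\ge1-\kappa,\qquad\kappa=CK^{-1/q}\le1/4.\tag{A.11}$$

After a reflection if necessary, $y_1:=y^+\le1/2$. By (A.10),

$$b_{i+2}=b_i\frac{(1-y_1)(2-y_1)}{y_1(1+y_1)}\ge\frac{b_i}{2y_1}.$$

Now apply (A.11) at $i+2$, where $y^-=y_1$. The next offset satisfies $y_2\le y_1^2+\kappa\le y_1/2+\kappa\le1/2$. Continuing, we obtain $y_j\le\min(1/2,\,2^{-j}+2\kappa)$.

If $\bar B_i(x)>0$ and $\delta(x)\ge K$, this can be repeated $\nu=\lfloor\delta(x)/3\rfloor$ times. For $j\ge\nu/2$ and large $K$ we have $2y_j\le K^{-1/(2q)}$. Hence

$$b_i\le K^{-\nu/(4q)}b_{i+2\nu}\le CK^{-\nu/(4q)}\|s'\|_\infty.$$

As $s'(x)$ is a convex combination of its B-spline coefficients, (A.9) follows.

Call the components of $\{\delta\ge K\}$ *plateaus*. Since $\|s'\|_\infty\le C(R+M)$, (A.9) shows that, for large $C_5$, $s$ increases by at most 1 on each plateau. Consequently,

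$$d(y)\ge d(x)-1\qquad\text{for }x\le y\text{ in one plateau}.\tag{A.12}$$

Distinct plateaus are at least $2K$ apart. By (A.7), $\Lambda\le2K^{1/q}P$ at their endpoints.

*Step 3: A local energy inequality.* This step is analogous to the Caccioppoli inequality for elliptic equations. Put $D(z)=1+d^*(z)$, and define

$$\Phi_\pm(z)=D(z)^q+\Lambda(z)_+\{(\pm d(z))_++(d')^*(z)\}$$

for interior integers, with $\Phi_\pm(0)=\Phi_\pm(k)=0$. Because $\int\Lambda B_j\ge0$, the function $\Lambda$ is nonnegative somewhere within $2p$ of $z$. By (A.5),

$$\Lambda(z)\ge-CD(z)^{q-1},\qquad\Lambda^*(z)\le\Lambda(z)_++CD(z)^{q-1}.$$

Integration by parts gives

$$-\int_{z_1}^{z_2}\psi d=\Lambda(z_2)d(z_2)-\Lambda(z_1)d(z_1)-\int_{z_1}^{z_2}\Lambda d'.$$

On the support of $\mu$ we have $d'=s_0'\ge0$. Therefore (A.5) and (A.6) yield

$$\int_{z_1}^{z_2}(1+|d|)^q\le C\{z_2-z_1+\Phi_-(z_1)+\Phi_+(z_2)\}.\tag{A.13}$$

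*Step 4: Choice of endpoints.* Let $V\subset[0,k]$ be an interval of length $L$, with integer endpoints, on which $\delta\le4L$. We claim that some integer $z\in V$ satisfies

$$\Phi_\pm(z)\le C(J^{-1/q}+K^{-1})\mathcal E+CL^{1/q}P.\tag{A.14}$$

Since $\sum_{z\in V}D(z)^q\le C\mathcal E$, at least $L/2$ integers of $V$ have $D(z)\le T:=C(\mathcal E/L)^{1/q}$. Call them *good*. If a good $z$ has $\delta(z)\le2K$, then $\Lambda(z)\le CK^{1/q}P$, and (A.14) follows.

Otherwise every good integer lies in a plateau, together with its $2p$-neighborhood. Over all such neighborhoods in one plateau, $s$ varies by at most 1 and $s_0$ by at most $2T+1$. Both functions are monotone, so

$$(d')^*(z)\le C\{(s_0+s)(z+2p)-(s_0+s)(z-2p)\}.$$

The sum of $(d')^*(z)$ over the good integers of that plateau is thus at most $CT$. At most $2L/K$ plateaus meet $V$, so some good $z$ has $(d')^*(z)\le CT/K$. By (A.7), $\Lambda(z)\le CL^{1/q}P$, and hence $\Lambda(z)_+(d')^*(z)\le C\mathcal E/K$.

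It remains to bound $\Lambda(z)_+|d(z)|$. If $|d(z)|\le2$, it is at most $CL^{1/q}P$. If $d(z)>2$, then (A.12) gives $\psi<0$ from $z$ to the right end of the plateau. If $d(z)<-2$, it gives $\psi>0$ from the left end to $z$. In both cases $\Lambda(z)$ is at most the value of $\Lambda$ at that end, so

$$\Lambda(z)_+|d(z)|\le2K^{1/q}PT\le CJ^{-1/q}\mathcal E.$$

This proves (A.14).

*Step 5: Conclusion.* Choose an interval $I$ of length $L$ attaining $\mathcal E$. If it lies in a plateau, slide it to each end of that plateau. By (A.12), one of the two translates carries an integral of at least $2^{-q-1}\mathcal E$. We may therefore assume that $\int_I(1+|d|)^q\ge c\mathcal E$ and that $\delta\le2L$ on $I$.

Apply Step 4 to the nearest interval of length $L$ with integer endpoints on each side of $I$. If there is no room on one side, use 0 or $k$ as the endpoint. Then (A.13) gives

$$\mathcal E\le CL+C(J^{-1/q}+K^{-1})\mathcal E+CL^{1/q}\mathcal E^{1-1/q}.$$

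Fixing $J$ and $C_5$ large enough, we obtain $\mathcal E\le CL$.

In particular, $M^q\le C\mathcal E\le C\ell(R+M)$. If $M>R$, this forces $M\le C$. Hence $L\le C\ell(R)$ in all cases. Covering an arbitrary interval by intervals of length at most $L$ completes the proof. ∎

### Proof of Theorem 2

Divide $g$ by $\varepsilon$, and let $s_0$ be a best uniform approximation from $\mathcal M$ to the result. Its oscillation is at most $3/\varepsilon$. Lemma A.3 on a single cell and (A.4) give $\|s-s_0\|_\infty^q\le C\min\{k,\ell(1/\varepsilon)\}$. ∎

We now return to $[0,1]$. Define a random spline $\xi\in\mathcal S$ by

$$2f(0)\int\xi vw=\frac1n\sum_i\operatorname{sgn}(u_i)v(x_i)\qquad\text{for all }v\in\mathcal S.$$

The next lemma uses the familiar convexity argument for least absolute deviations (Pollard 1991).

**Lemma A.4.** Under the conditions of Theorem 3, for all large $n$ and each $g\in\mathcal G_n(A)$, the following hold with probability at least $1-n^{-2}$. First, $\|\xi\|_\infty\le C_6r_n$, with $C_6$ independent of $A$. Second, the $L_2(w)$ projections $\tilde s$ and $\hat s$ of $g+\xi$ onto $\mathcal S$ and $\mathcal M$ satisfy

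$$\|\tilde s-g\|_\infty\le Cr_n,\qquad\|\hat s-g\|_\infty\le Cr_n\ell(n)^{1/2},\tag{A.15}$$

$$\|\tilde g_n-\tilde s\|_\infty+\|\hat g_n-\hat s\|_\infty\le Cr_n.\tag{A.16}$$

*Proof.* The B-spline Gram matrix of $\mathcal S$ is banded, with eigenvalues of order $1/k$. Its inverse therefore has absolute row sums at most $Ck$ (Demko 1977). Each knot interval contains $O(n/k)$ design points, so Hoeffding's inequality gives

$$\|\xi\|_\infty\le C(k\log n/n)^{1/2}\le C_6r_n$$

with probability at least $1-n^{-3}$. The row sum bound also shows that projection onto $\mathcal S$ is bounded in the uniform norm. This and Theorem 2, applied to $(g+\xi)/2$, prove (A.15).

Put $\rho=r_n\log n$, $\sigma=r_nk^{-1/2}$, and $Q(s)=n^{-1}\sum_i|y_i-s(x_i)|$. Note that $k\rho(\log n)^2\to0$, because $m\ge2$. Consider pairs $s_1,s_2\in\mathcal S$ with $\|s_j-g\|_\infty\le\rho$ and $\|s_1-s_2\|_2\le\sigma$. We claim that, uniformly over them and with probability at least $1-n^{-3}$,

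$$Q(s_1)-Q(s_2)=f(0)\{\|s_1-g-\xi\|_2^2-\|s_2-g-\xi\|_2^2\}+o(\sigma^2).\tag{A.17}$$

Write $|u_i-e|-|u_i|=-e\operatorname{sgn}(u_i)+Z_i(e)$, with $e=s_j(x_i)-g(x_i)$. The linear terms are accounted for by $\xi$. The mean of $Z_i(e)$ is $f(0)e^2+O(|e|^3)$, and $\rho^3=o(\sigma^2)$.

Each $s_j$ is within $2\rho$ of a bounded monotone spline, so its total variation is $O(1+k\rho)=O(1)$. Thus $(s_j-g)^2$ has total variation $O(\rho)$. By C1, replacing its design average by its integral costs $O(\rho/n)=o(\sigma^2)$.

The function $Z_i$ is 2-Lipschitz and vanishes when $|e|<|u_i|$. The differences of the $Z_i$ for a given pair are therefore bounded by $Cr_n$, and their average variance is at most $C\rho\sigma^2$. Apply Bernstein's inequality on an $n^{-2}$-net of the pairs in the uniform norm, of size at most $\exp(Ck\log n)$. With the stated probability, the centered average is uniformly

$$O(\sigma\rho^{1/2}r_n+r_n^3+n^{-2})=o(\sigma^2).$$

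This proves (A.17).

If $s\in\mathcal M$ and $\|s-\hat s\|_2=\sigma$, then $\|s-\hat s\|_\infty\le Cr_n$, so (A.17) applies to $(s,\hat s)$. The projection inequality gives $Q(s)-Q(\hat s)\ge f(0)\sigma^2-o(\sigma^2)>0$. By convexity, $\|\hat g_n-\hat s\|_2\le\sigma$. The same argument applies to $\mathcal S$, and (A.16) follows. ∎

### Proof of Theorem 3

Part (a) follows from Lemma A.4.

For (b), take $N=\lfloor c_0\ell(n)\rfloor$, with $c_0$ so small that $N^2R_N\le r_n^{-1/2}$, and let $t=C_4N^{-1/2}$. Transfer the functions $g$ and $s_0$ of Lemma A.2 to $[0,1]$ and multiply them by $Ar_n/(C_3t^2)$. Their oscillations tend to zero. After adding a common constant, $g\in\mathcal G_n(A)$.

Work on the event of Lemma A.4, and let $s_1$ be the monotone $L_2$ fit to $s_0+\xi$. Projection onto a convex set is a contraction. In the units of Lemma A.2, we therefore have $\|\hat s-s_1\|_2\le Ct$, and also $\|\xi\|_\infty\le C_3C_6t^2/A$.

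Apply Lemma A.3 to $s_0+\xi$, divided by this last bound. We may take $R=C/r_n$, so that $\ell(R)\le CN$. This gives $\int_{-2N}^{2N}|s_1-s_0|^2\le CNt^4/A^2$. Hence

$$\frac1N\int_{-2N}^{2N}|\hat s-s_0|\le Ct^2(C_4^{-1}+A^{-1}),$$

where $C$ depends on neither $C_4$ nor $A$. When both are large, (A.3) applies. In the original units it gives

$$\|\hat s-g\|_\infty\ge cAr_n/t\ge cr_n\ell(n)^{1/2}.$$

Since $\ell(n)\to\infty$, (A.16) completes the proof. ∎

### Proof of Theorem 4

Put $h=1/k$ and $y=h^{(m-1)/2}$. For a small constant $\delta>0$, define $\eta$ and $U$ by

$$U=y^{3-p}\eta^p,\qquad U\eta^{1/q}=\delta h^{m+1/q}.$$

Then $\eta$ has order $h^{1+q\gamma}$ and $U$ has order $h^{m-\gamma}$. Since $0<q\gamma<(m-3)/2$, we have $y=o(\eta)$ and $\eta=o(h)$. Let $\tau=\eta-2y$.

Choose a fixed $\varphi\in C^\infty[0,\infty)$ that is constant near 0, vanishes on $[1,\infty)$, and is within $\delta$ of $(1-x)_+^p/p$ in $L_q[0,\infty)$. Set

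$$g(x)=\frac{(x-\tau)^3}3+h^m\varphi(x/h),\qquad b(x)=\frac{(x-\tau)^3}3+\frac{h^m}p(1-x/h)_+^p.$$

The derivatives of $g$ through order $m$ are bounded. Where $\varphi'(x/h)\ne0$, we have $(x-\tau)^2\ge ch^2$, which dominates $h^{m-1}$. Thus $g$ is nondecreasing for small $h$. The monotone cubic $(x-\tau)^3/3$ shows that $E_\infty(g)\le Ch^m$.

The spline $b$ has $b'\ge-y^2$, and $b'(x)<0$ only if $|x-\tau|<y$, in which case $\eta-x>y$. Hence $b-y^{3-p}(\eta-x)_+^p/p$ is a monotone spline. Comparing the fit $s$ with it gives

$$\|s-b\|_q\le C\delta h^{m+1/q},$$

with $C$ independent of $\delta$.

On $[0,h]$, write $s-b=\pi+\alpha(\eta-x)_+^p$, where $\pi$ is a polynomial. The last bound, restricted to $[h/2,h]$, gives $|\pi|\le C\delta h^m$ and $|\pi'|\le C\delta y^2$ on $[0,h]$. Fix $\delta$ so that $C\delta\le1/4$. For small $h$ we have $b'(\tau)\le-y^2/2$, and so

$$0\le s'(\tau)\le-y^2/4-p\alpha(2y)^{p-1}.$$

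Thus $|\alpha|\eta^p\ge cU$, and $|s(0)-g(0)|\ge cU-Ch^m\ge ch^{m-\gamma}$. ∎

## REFERENCES

Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2009), "Improving Point and Interval Estimators of Monotone Functions by Rearrangement," *Biometrika*, 96, 559–575.

de Boor, C., and Daniel, J. W. (1974), "Splines With Nonnegative B-Spline Coefficients," *Mathematics of Computation*, 28, 565–568.

Demko, S. (1977), "Inverses of Band Matrices and Local Convergence of Spline Projections," *SIAM Journal on Numerical Analysis*, 14, 616–619.

DeVore, R. A. (1977), "Monotone Approximation by Splines," *SIAM Journal on Mathematical Analysis*, 8, 891–905.

Douglas, J., Dupont, T., and Wahlbin, L. (1975), "Optimal $L_\infty$ Error Estimates for Galerkin Approximations to Solutions of Two-Point Boundary Value Problems," *Mathematics of Computation*, 29, 475–483.

He, X., and Shi, P. (1998), "Monotone B-Spline Smoothing," *Journal of the American Statistical Association*, 93, 643–650.

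Huang, J. Z. (2003), "Local Asymptotics for Polynomial Spline Regression," *The Annals of Statistics*, 31, 1600–1635.

Hughes, T. J. R., Reali, A., and Sangalli, G. (2010), "Efficient Quadrature for NURBS-Based Isogeometric Analysis," *Computer Methods in Applied Mechanics and Engineering*, 199, 301–313.

Jones, R. C., and Karlovitz, L. A. (1970), "Equioscillation Under Nonuniqueness in the Approximation of Continuous Functions," *Journal of Approximation Theory*, 3, 138–145.

Lebair, T. M., and Shen, J. (2015), "Uniform Lipschitz Property of Nonnegative Derivative Constrained B-Splines and Applications to Shape Constrained Estimation," arXiv:1510.05314.

Meyer, M. C. (2008), "Inference Using Shape-Restricted Regression Splines," *The Annals of Applied Statistics*, 2, 1013–1033.

Micchelli, C. A., and Pinkus, A. (1977), "Moment Theory for Weak Chebyshev Systems With Applications to Monosplines, Quadrature Formulae and Best One-Sided $L^1$-Approximation by Spline Functions With Fixed Knots," *SIAM Journal on Mathematical Analysis*, 8, 206–230.

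Papp, D., and Alizadeh, F. (2014), "Shape-Constrained Estimation Using Nonnegative Splines," *Journal of Computational and Graphical Statistics*, 23, 211–231.

Pollard, D. (1991), "Asymptotics for Least Absolute Deviation Regression Estimators," *Econometric Theory*, 7, 186–199.

Ramsay, J. O. (1988), "Monotone Regression Splines in Action," *Statistical Science*, 3, 425–441.

Schumaker, L. L. (1981), *Spline Functions: Basic Theory*, New York: Wiley.

Shadrin, A. Yu. (2001), "The $L_\infty$-Norm of the $L_2$-Spline Projector Is Bounded Independently of the Knot Sequence: A Proof of de Boor's Conjecture," *Acta Mathematica*, 187, 59–137.

Shen, J., and Wang, X. (2011), "Estimation of Monotone Functions via P-Splines: A Constrained Dynamical Optimization Approach," *SIAM Journal on Control and Optimization*, 49, 646–671.

Wang, L., Fan, X., Li, H., and Liu, J. S. (2023), "Monotone Cubic B-Splines With a Neural-Network Generator," arXiv:2307.01748.
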